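\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\IF}{\mathrm{IF}}
\newcommand{\SOD}{\mathrm{SOD}}

\title{On the Extremal Sparsity of Integrate-and-Fire:\\ A Proof by One Telescoping Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Integrate-and-Fire (IF) converts an analog signal into a train of spikes. A theorem of Moser and Lunglmayr says that, with zero leakage and zero refractory time, this train has the least $l_1$-norm among all trains whose amplitudes are multiples of the threshold and whose accumulated error is below the threshold at every time. We prove this in a few lines for all integrable signals with finitely many Dirac impulses, treating discrete and continuous time at once. We also determine the minimum when the supremum of the error must be strictly below the threshold. It is the same, except possibly when an impulse cancels a spike at the instant it is due.
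\end{abstract}

\section{Introduction}
An event-based sensor stays silent until its input has changed enough to be worth reporting. Two standard models of such an encoder are Integrate-and-Fire (IF), which monitors the integral of the signal~\cite{Gerstner2014}, and Send-on-Delta (SOD), which monitors its increments~\cite{Miskowicz2006}. Since spikes cost energy, it is natural to ask whether another encoder could reach the same accuracy more economically. Moser and Lunglmayr~\cite[Theorem~3]{ML2024} answered this in the negative when cost is the $l_1$-norm, amplitudes are multiples of the threshold, and accuracy is measured in the sense of Alexiewicz~\cite{Alexiewicz1948,MLNeuro2024}. Their proof is the only one we know of, and the later paper~\cite{MWL2025} refers back to it. It first represents IF as a transformed quantizer. It then runs an induction over the spike times, each step being a proof by contradiction with a parity argument. Continuous time is treated by analogy.

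In this paper we replace all of these steps by one observation. When IF fires, the gap between a competitor's running sum and that of IF is zero or has the sign of the spike. One triangle inequality per spike then telescopes to the theorem. The proof uses only the definition of IF. In particular it avoids the quantizer representation, which does not hold for signed inputs in general (Section~\ref{ss:comparison}).

The principle that moving only when forced minimizes the distance travelled is not new. In hysteresis theory it is the laziness principle of the play operator, attributed in~\cite{GL2013} to V.~Chernorutskii. For real-valued approximants of functions with jumps, {\L}ochowski~\cite{Lochowski2011} and Ghomrasni and {\L}ochowski~\cite{GL2013} prove results of this kind using alternating stopping times and running extrema, the latter with time-dependent boundaries. Using the distance to a competitor as a potential is a standard device for online problems such as convex body chasing~\cite{FL1993}, where optimality of the greedy rule on the line is folklore. A similar telescoping sum, with the membrane potential in place of the gap, proves $\|\IF_\vartheta(f)\|_1\le\|f\|_1$ in~\cite[Theorem~1]{ML2024}. Our contribution is to see that integrality of the amplitudes supplies the sign condition this device needs, directly at the firing times. None of these results is assumed below.

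Section~\ref{s:prelim} defines IF, and Section~\ref{s:ball} specifies the accuracy condition. Section~\ref{s:main} contains the theorem, its proof and the consequence for SOD. Section~\ref{s:leak} shows where zero leakage is used. The Appendix concerns only a stricter reading of the accuracy condition and is not needed for the main proof.

\section{Mathematical Preliminaries}
\label{s:prelim}
Fix $T>0$ and a threshold $\vartheta>0$, and write $\delta_\tau$ for the Dirac impulse at $\tau$. The signal space $\mathcal F$ consists of all
\[
f=h+\sum_{i=1}^m a_i\,\delta_{\tau_i},\qquad h\in L^1[0,T],\quad a_i\in\mathbb R,\quad 0\le\tau_1<\dots<\tau_m\le T .
\]
This is the class of~\cite[Theorem~3]{ML2024} without the requirement that $h$ be bounded. The \emph{primitive} of $f$ is
\[
F(t):=\int_0^t h(\tau)\,d\tau+\sum_{\tau_i\le t}a_i\quad(0\le t\le T),\qquad F(t):=0\quad(t<0).
\]
It is right-continuous, has left limits and has finitely many discontinuities. The primitives of $g$ and $s$ are likewise denoted by $G$ and $S$.

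The set $\mathbb S_\vartheta\subset\mathcal F$ of \emph{spike trains} consists of the finite sums $g=\sum_j g_j\delta_{r_j}$ with distinct times $r_j$ and amplitudes $g_j\in\vartheta\mathbb Z$. We put $\|g\|_1:=\sum_j|g_j|$. Thus $G$ takes values in $\vartheta\mathbb Z$, and $\|g\|_1$ is its total variation.

As in~\cite{ML2024}, IF has zero leakage and zero refractory time, and it resets by subtracting the emitted amplitude (\emph{reset-to-mod}). Let $q_\vartheta(z):=\operatorname{sgn}(z)\,\vartheta\lfloor|z|/\vartheta\rfloor$ denote rounding towards zero. Start with $S_0:=0$ and $t_0:=-1$, which allows a spike at time $0$, and set
\begin{equation}
\label{eq:IF}
\begin{aligned}
t_k&:=\min\{t\in(t_{k-1},T]:\ |F(t)-S_{k-1}|\ge\vartheta\},\\
s_k&:=q_\vartheta\big(F(t_k)-S_{k-1}\big),\qquad S_k:=S_{k-1}+s_k ,
\end{aligned}
\end{equation}
as long as the set in the first line is nonempty. The output is $\IF_\vartheta(f):=s=\sum_{k=1}^n s_k\delta_{t_k}$, so that $S(t_k)=S_k$. This is the recursion of~\cite[Equ.~(3)]{ML2024} for zero leakage, whose membrane potential $z_{t_k}$ equals $F(t_k)-S_{k-1}$. Discrete time is the special case $f=\sum_k f_k\delta_k$.

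For completeness we check that (\ref{eq:IF}) is well defined. Rounding leaves $|F(t_k)-S_k|<\vartheta$, so by right-continuity the next minimum exists whenever its set is nonempty. If $F$ is continuous at $t_k$, the threshold is hit exactly, so $|s_k|=\vartheta$ and $F(t_k)=S_k$. Infinitely many steps would therefore give $|F(t_{k+1})-F(t_k)|=\vartheta$ for all large $k$. This is impossible, since $F$ has a left limit at $\sup_k t_k$.

\section{Accuracy in the Alexiewicz Norm}
\label{s:ball}
The Alexiewicz norm is $\|f\|_A:=\sup_{t}|F(t)|$. By the open Alexiewicz ball around $f$ we mean the set of signals whose accumulated error never reaches the threshold,
\begin{equation}
\label{eq:ball}
\mathring B_\vartheta(f):=\{g\in\mathcal F:\ |F(t)-G(t)|<\vartheta\ \text{ for all } t\in[0,T]\}.
\end{equation}
For $s=\IF_\vartheta(f)$ we have $|F-S|<\vartheta$ at the firing times because of the rounding, and at all other times because IF does not fire. Hence
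\begin{equation}
\label{eq:admissible}
\IF_\vartheta(f)\in\mathring B_\vartheta(f)\cap\mathbb S_\vartheta .
\end{equation}

In~\cite{ML2024} the ball is written as $\|f-g\|_A<\vartheta$, but it is used in the sense of (\ref{eq:ball}): the proof there starts from (\ref{eq:admissible}), and the ball around $0$ is identified with the signals that trigger no spike. In discrete time the two conditions agree. In continuous time, if $F$ is continuous at a firing time, the error tends to $\vartheta$ just before it, so that $\|f-\IF_\vartheta(f)\|_A=\vartheta$. We therefore state the theorem with (\ref{eq:ball}) and treat the strict supremum condition in Proposition~\ref{prop:sup}.

\section{Extremal Sparsity of Integrate-and-Fire}
\label{s:main}

\begin{theorem}[Extremal Sparsity of IF, Moser and Lunglmayr]
\label{th:main}
For every $f\in\mathcal F$ and $\vartheta>0$, with IF given by (\ref{eq:IF}) and the ball by (\ref{eq:ball}),
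\[
\|\IF_\vartheta(f)\|_1=\min\{\|g\|_1:\ g\in\mathring B_\vartheta(f)\cap\mathbb S_\vartheta\}.
\]
\end{theorem}

\begin{proof}
By (\ref{eq:admissible}), $s=\IF_\vartheta(f)$ is admissible. Take any $g\in\mathring B_\vartheta(f)\cap\mathbb S_\vartheta$ and consider the gaps
\[
d_k:=G(t_k)-S_k\in\vartheta\mathbb Z,\qquad d_0=0 .
\]
If $s_k>0$, then $q_\vartheta$ has rounded down, so $S_k\le F(t_k)<G(t_k)+\vartheta$. Thus $d_k>-\vartheta$, which means $d_k\ge0$. Symmetrically, $s_k<0$ implies $d_k\le0$. In both cases
\begin{equation}
\label{eq:step}
|s_k|+|d_k|=|s_k+d_k|=|G(t_k)-G(t_{k-1})+d_{k-1}|\le|G(t_k)-G(t_{k-1})|+|d_{k-1}| .
\end{equation}
Summing over $k=1,\dots,n$ gives
\[
\|s\|_1+|d_n|\le\sum_{k=1}^n|G(t_k)-G(t_{k-1})|\le\|g\|_1 .\qedhere
\]
\end{proof}

The lower bound applies in particular to every spike train with $\|f-g\|_A<\vartheta$. It is also attained in this smaller class, by firing slightly earlier than IF, apart from one degenerate situation. Let $u:=F-S$ be the membrane potential after reset. We say that $f$ has a \emph{cancelled spike} at $t$ if $|u(t-)|=\vartheta$ and $f$ has an impulse at $t$ of sign opposite to $u(t-)$. This cannot happen if $f$ has no impulses. Nor can it happen if $f$ consists of impulses only, since $u(t-)$ is then a value of $u$.

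\begin{proposition}[Strict Supremum Condition]
\label{prop:sup}
For $f\in\mathcal F$ let $\mu(f):=\min\{\|g\|_1:\ g\in\mathbb S_\vartheta,\ \|f-g\|_A<\vartheta\}$.
\begin{itemize}
\item[(i)] If $f$ has no cancelled spike, then $\mu(f)=\|\IF_\vartheta(f)\|_1$.
\item[(ii)] For every $f$ we have $\mu(f)=\|\IF_\vartheta(f^\sharp)\|_1$, where $f^\sharp$ is obtained from $f$ by inserting a unit interval of zero signal immediately before each impulse.
\end{itemize}
\end{proposition}

The proof is in the Appendix. The hypothesis in (i) cannot be dropped. For $\vartheta=1$, $T=2$ and $f=1_{[0,1]}-\delta_1$ we have $\IF_1(f)=0$. But $\|f-g\|_A<1$ forces $G(1-)=1$ and $G(1)=0$, hence $\|g\|_1\ge2$. So (\ref{eq:ball}) is the reading under which the theorem holds for all signals.

\subsection{Extremal Sparsity of Send-on-Delta}
Let $x:[0,T]\to\mathbb R$ be continuous. Starting from the sample $x(0)$, SOD takes a new sample as soon as $x$ differs from the previous one by $\vartheta$, and emits the difference as a spike. The following is stated for Lipschitz functions in~\cite[Corollary~1]{ML2024}; see also~\cite[Section~3.3]{MWL2025}. Since our proof works with primitives, no differentiation theorem is needed.

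\begin{corollary}[Extremal Sparsity of SOD]
For every continuous $x:[0,T]\to\mathbb R$ and $\vartheta>0$,
\[
\|\SOD_\vartheta(x)\|_1=\min\{\|g\|_1:\ g\in\mathbb S_\vartheta,\ |x(t)-x(0)-G(t)|<\vartheta\ \text{ for all }t\in[0,T]\}.
\]
The minimum is the same under the condition $\|x-x(0)-G\|_\infty<\vartheta$.
\end{corollary}

\begin{proof}
Run (\ref{eq:IF}) with $F:=x-x(0)$, extended by zero to $t<0$. By continuity $F(t_k)=S_k$ for all $k$, so the output is $\SOD_\vartheta(x)$. The proofs of Theorem~\ref{th:main} and Proposition~\ref{prop:sup}(i) apply unchanged. They require of $F$ no regularity beyond right-continuity, left limits and finitely many discontinuities, and there is no jump that could cancel a spike.
\end{proof}

\subsection{Relation to the Quantizer Representation}
\label{ss:comparison}
The proof in~\cite{ML2024} invokes the identity $S=q_\vartheta\circ F$, which is Theorem~2 there. This identity fails in general. For $\vartheta=1$ and $f=\delta_1-\frac12\delta_2$, IF fires only at time $1$, so $S(2)=1$, whereas $q_1(F(2))=q_1(\frac12)=0$. What (\ref{eq:IF}) does give, for $\vartheta=1$, is
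\[
S_k=\lfloor F(t_k)\rfloor\ \text{ if } s_k>0,\qquad S_k=\lceil F(t_k)\rceil\ \text{ if } s_k<0 .
\]
The direction of rounding is set by the sign of the spike and not by the sign of $F$. Every admissible $G$ lies between $\lfloor F\rfloor$ and $\lceil F\rceil$, so IF always jumps to the nearer edge of this corridor. This is the geometric meaning of the first equality in (\ref{eq:step}).

\section{Sparsity in the Presence of Leakage}
\label{s:leak}
The theorem does not extend to leaky integrate-and-fire, as observed in~\cite[Section~5]{ML2024}. Our proof shows which step is lost. With leakage the running sums decay between spikes, so the gaps leave the lattice $\vartheta\mathbb Z$, and $d_k>-\vartheta$ no longer implies $d_k\ge0$.

For a small example take discrete time, $\vartheta=1$, a decay factor $\frac12$ per step and $f=(\frac12,\frac34,-1)$. The leaky neuron emits $(0,1,-1)$. The sparser train $g=(1,0,0)$ is admissible, because the leaky running sums of $f-g$ are $-\frac12,\frac12,-\frac34$. At the positive spike the gap is $-\frac12$, which has the wrong sign.

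\section{Conclusion}
The extremal sparsity of IF without leakage rests on two facts. IF never rounds past the primitive of the signal, and the running sums of all competitors lie on the same lattice as its own. Together they give inequality (\ref{eq:step}), whose sum is the theorem. The same lines cover sequences, integrable signals with finitely many impulses, and SOD for continuous signals.

\section*{Appendix: Proof of Proposition~\ref{prop:sup}}
By scaling assume $\vartheta=1$.

\paragraph{Part (i).}
Let $s=\IF_1(f)$. By Theorem~\ref{th:main} it suffices to find $g\in\mathbb S_1$ with $\|g\|_1\le\|s\|_1$ and $\|f-g\|_A<1$. Call $t\in(0,T]$ \emph{critical} if $\sigma_t:=u(t-)$ equals $\pm1$. Since $|u|<1$ everywhere, critical times are discontinuities of $u$, so there are finitely many. Choose $\varepsilon>0$ so small that the intervals $[t-\varepsilon,t]$, for $t$ critical, are disjoint subsets of $(0,T]$, and that $|u-\sigma_t|\le\frac12$ on $[t-\varepsilon,t)$. Put
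\begin{equation}
\label{eq:shift}
g:=s+\sum_{t\ \text{critical}}\sigma_t\,(\delta_{t-\varepsilon}-\delta_t).
\end{equation}
No impulse at a critical time $t$ opposes $\sigma_t$, so IF fires a spike of sign $\sigma_t$ there. Thus (\ref{eq:shift}) only moves one unit of each such spike to an earlier time, and $\|g\|_1\le\|s\|_1$.

The error $F-G$ equals $u-\sigma_t$ on each $[t-\varepsilon,t)$ and equals $u$ elsewhere. All its values and left limits therefore have modulus less than $1$. The supremum of $|F-G|$ is approached along a monotone sequence of times, so by right-continuity it is one of these moduli. Hence $\|f-g\|_A<1$.

\paragraph{Part (ii).}
The map $\varphi(t):=t+\#\{i:\tau_i\le t\}$ is an increasing bijection from $[0,T]$ onto $[0,T+m]$ with the \emph{pauses} $[\varphi(\tau_i)-1,\varphi(\tau_i))$ removed. Transporting $f$ and a spike train $g$ by $\varphi$, with zero signal in the pauses, gives $f^\sharp$ and a spike train $g^\sharp$. On a pause, the primitive of $f^\sharp-g^\sharp$ equals a left limit of $F-G$. Therefore
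\[
\|g^\sharp\|_1=\|g\|_1,\qquad \|f^\sharp-g^\sharp\|_A=\|f-g\|_A ,
\]
and Theorem~\ref{th:main} for $f^\sharp$ gives $\mu(f)\ge\|\IF_1(f^\sharp)\|_1$.

Conversely, the potential of $f^\sharp$ is constant on each pause $[a,a+1)$, so no critical time lies in $(a,a+1]$. In particular $f^\sharp$ has no cancelled spike, and construction (\ref{eq:shift}) applies to it. For small $\varepsilon$, no time $t-\varepsilon$ with $t$ critical lies in a pause. Within a pause, IF can fire only at $a$. The primitive of $f^\sharp$ is continuous there, so such a spike is a unit spike at a critical time, and (\ref{eq:shift}) moves all of it. The resulting train thus avoids the pauses and has the form $g^\sharp$. The corresponding $g$ satisfies $\|f-g\|_A<1$ and $\|g\|_1\le\|\IF_1(f^\sharp)\|_1$. \hfill$\square$

\end{document}
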